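# Outlier Checking by Nonrecursive Rules: A Dichotomy and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angiulli, Greco and Palopoli defined outliers in logic programs and showed that, over stratified programs, each basic decision problem about them is polynomial or NP-complete. This paper asks whether that classification can be refined to individual programs, with only the observations varying. The programs studied are *flat*: they are safe, have no built-in predicates, and never use a head predicate in a body.

For a fixed flat program, a smallest outlier is computable in polynomial time. Checking whether a *given* set is an outlier is also polynomial if no rule has more than one negated atom. When only unary predicates are negated, checking is either polynomial or NP-complete (under Turing reductions) in two cases: for a single rule, and for programs with propositional heads whose bodies contain no constants or propositional letters.

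Two constructions show that these results cannot be extended unless P = NP. Outlier checking can be NP-intermediate for a single flat rule with two negated atoms. It can also be NP-intermediate under unary negation, once one propositional letter is admitted in the bodies. In both classes, if P ≠ NP, infinitely many incomparable complexities occur and tractability is undecidable.

## 1 Introduction

### 1.1 Statement of the Problem

In the framework of [5], a trusted logic program is confronted with a set of observed facts. Some of these facts form an *outlier* if there is a second set of observations, the *witness*, with two properties. When the witness is withheld, the program predicts none of it. When the outlier is withheld too, the program predicts part of it.

For stratified programs, it is NP-complete both to decide whether an outlier exists and to check a proposed one [5, Theorems 2 and 5]. In database applications the program is fixed, and [5] gives results at the two extremes. Positive programs have no outliers, and fixed propositional programs give problems in AC⁰. On the other hand, a fixed stratified program with variables can already give an NP-complete existence problem [5, Theorems 1, 8 and 10].

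The natural improvement would be a *dichotomy*, that is, a theorem that places each fixed program on the polynomial or the NP-complete side. One would hope for this at least for programs like the first two examples of [5]. Each of those is a single nonrecursive rule with one negated atom, and that atom is unary.

It is shown here that a dichotomy for outlier checking does hold near those examples. It is also shown that, unless P = NP, none holds for single nonrecursive rules in general.

### 1.2 An Example of Outlier Checking

*Example 1.* A regulator raises an alert when a supplier of an audited firm is neither audited nor insured:

$$\mathtt{Alert}\leftarrow \mathtt{Audited}(X),\ \mathtt{Supplies}(Y,X),\ \mathtt{not\ Audited}(Y),\ \mathtt{not\ Insured}(Y).$$

The observations are `Alert`, `Audited(a)`, `Audited(b)`, `Supplies(b,a)` and `Supplies(c,b)`. The set {`Audited(b)`} is an outlier with witness {`Alert`, `Supplies(c,b)`}. No alert is predicted without the witness, and one is predicted when `Audited(b)` is removed as well.

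The larger set {`Audited(b)`, `Supplies(c,b)`} is not an outlier. Its two facts cannot be moved into the witness, and together they trigger the alert. It becomes an outlier if `Insured(c)` or `Audited(c)` is also observed. ◁

A large proposed outlier thus creates obligations, which must be met by choosing among the other observations. This is why checking an outlier can be harder than finding one.

### 1.3 Comparison with Other Reasoning Tasks

**Sandwich problems.** The first property of a witness asks for a set of facts that contains the outlier, is contained in the observations, and avoids certain patterns. This is a sandwich problem in the sense of [13]. A single rule supplies only one forbidden pattern. Moreover, every predicate is observable, so any auxiliary table used by the rule may be incomplete or contain spurious tuples. A proof that checking is *not* NP-hard has to cover all such inputs.

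**Constraint satisfaction.** If only unary predicates are negated, the sandwich problem belongs to the logic MMSNP of Feder and Vardi [12], which has a dichotomy. The second property of a witness has no counterpart in that logic. It will be seen to suffice for destroying the dichotomy.

### 1.4 Contribution and Plan of the Paper

Call a flat program *plain* if its heads are propositional letters and its bodies contain neither constants nor letters. Figure 1 summarizes the results.

| Fixed flat program | `OUTLIER-CHECKING` |
|---|---|
| At most one negated atom per rule | in P |
| One rule, unary negation | in P or NP-complete |
| Plain, unary negation | in P or NP-complete |
| One rule, two negated atoms | can be NP-intermediate, if P ≠ NP |
| Plain except for one letter, unary negation | can be NP-intermediate, if P ≠ NP |

**Fig. 1.** Data complexity of outlier checking, under Turing reductions.

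▷ The first three rows are established. For all flat programs, the other basic problems of [5] are shown to be polynomial.

▷ From any counter machine, a single rule is constructed for which the machine controls the difficulty of outlier checking at each input size. The construction is unconditional, and it yields the fourth row.

▷ A second construction achieves the same control with unary negation. It uses the definition of an outlier to turn potentially hard malformed inputs into easy positive ones, and it yields the fifth row.

▷ If P ≠ NP, each of the last two classes has infinitely many incomparable complexities, and its tractable members cannot be recognized by an algorithm.

Section 2 fixes the notation, and Section 3 proves the positive results. Section 4 prepares the two constructions, which are given in Sections 5 and 6. Sections 7 and 8 discuss related work and conclude.

## 2 Preliminaries

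### 2.1 Logic Programs

Programs are finite, function-free and without built-in predicates. Rules are *safe*: every variable occurs in a positive body atom. A *letter* is an atom without arguments, and each underscore stands for a new variable. The positive and the negated body atoms of a rule $\rho$ form the sets $B^+(\rho)$ and $B^-(\rho)$.

A program is *flat* if its bodies are nonempty and no predicate occurs both in a head and in a body. Predicates that occur in no head, and facts over them, are called *stored*. The program has *unary negation* if every negated atom has at most one argument.

A *ground rule* is a ground instance of a rule of the program. It *fires* in a set of facts $S$ if $B^+(\rho)\subseteq S$ and $B^-(\rho)\cap S=\emptyset$. A flat program together with $S$ has exactly one stable model, consisting of $S$ and the heads of the ground rules that fire in $S$. Brave and cautious semantics therefore agree.

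### 2.2 Computational Complexity

Reductions are polynomial-time Turing reductions. A problem in NP is *NP-intermediate* if it is neither in P nor NP-hard.

An MMSNP sentence has the form $\exists Z_1\dots Z_k\,\forall\bar x\,\bigwedge_j\neg\beta_j$, where the $Z_i$ are unary. Each $\beta_j$ is a conjunction of positive input atoms and possibly negated $Z_i$-atoms, without equality. The following published result is used.

**MMSNP dichotomy** ([12, 15] with [10, 19]; see also [9]). *For every MMSNP sentence, deciding whether a finite structure satisfies it is in P or NP-complete.*

On nonempty structures, MMSNP is closed under finite disjunction. The disjunct is selected by additional quantified predicates, each constrained to be empty or full.

## 3 Outliers of Flat Programs

### 3.1 Formal Framework

Let $P^{\rm rls}$ be a fixed flat program, and let $P^{\rm obs}$ be any finite set of facts.

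**Definition 1** ([5]). A set $\mathcal O\subseteq P^{\rm obs}$ is an *outlier* with *witness* $\mathcal W\subseteq P^{\rm obs}\setminus\mathcal O$ if

1. no fact of $\mathcal W$ is in the stable model of $P^{\rm rls}\cup(P^{\rm obs}\setminus\mathcal W)$, and
2. some fact of $\mathcal W$ is in the stable model of $P^{\rm rls}\cup(P^{\rm obs}\setminus(\mathcal W\cup\mathcal O))$.

Given $P^{\rm obs}$, the problem `EXISTENCE` asks whether such a pair exists. In `OUTLIER-CHECKING` the set $\mathcal O$ is also given, in `WITNESS-CHECKING` the set $\mathcal W$ is, and in `OW-CHECKING` both are. All four problems are in NP.

Say that $S$ *blocks* a fact $h$ if no ground rule with head $h$ fires in $S$. By safety, a blocking set remains blocking when it is restricted to the facts over a set of constants that includes those of $h$ and of the program.

**Lemma 1.** *A set $\mathcal O$ is an outlier if and only if there are a ground rule $\rho$ with head $h\in P^{\rm obs}\setminus\mathcal O$ and a set $S$ of stored observations, containing all stored facts of $\mathcal O$, such that $S$ blocks $h$ and $\rho$ fires in $S\setminus\mathcal O$.*

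*Proof.* (⇒) Let $S$ consist of the stored observations outside the witness. Condition 2 supplies $h$ and $\rho$. By condition 1, $S$ blocks $h$.

(⇐) Let $\mathcal W$ consist of $h$ and the stored observations outside $S$. Stored facts are never derived, so condition 1 holds. The rule $\rho$ gives condition 2. □

For a given $\rho$, define

- $L$ as the set of stored facts of $\mathcal O$, together with $B^+(\rho)$;
- $U$ as the set of stored observations, minus $B^-(\rho)\setminus\mathcal O$.

Call $\rho$ a *candidate* if its head $h$ is in $P^{\rm obs}\setminus\mathcal O$, it has a negated atom, $B^+(\rho)\cap\mathcal O=\emptyset$, and $L\subseteq U$. A *solution* for $\rho$ is a set $S$ with $L\subseteq S\subseteq U$ that blocks $h$.

Lemma 1 says that $\mathcal O$ is an outlier exactly when one of the polynomially many candidates has a solution. A solution may always be assumed to agree with $L$ on the predicates that are never negated.

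### 3.2 Basic Results

**Theorem 1.** *Let $P^{\rm rls}$ be a fixed flat program.*

1. `EXISTENCE`, `WITNESS-CHECKING` *and* `OW-CHECKING` *are in P, and a minimum-size outlier can be computed in polynomial time.*
2. *If every rule has at most one negated atom, then* `OUTLIER-CHECKING` *is in P.*

*Proof.* 1. Let $\mathcal O,\rho,S$ be as in Lemma 1. Restrict $S$ to the predicates and constants of the program and of $\rho$, obtaining a set $S'$ of bounded size. Lemma 1 applies to $\mathcal O\cap S'$, $\rho$ and $S'$. Thus every outlier contains one that is found by enumerating sets of bounded size. This settles existence and minimum size.

`OW-CHECKING` is direct evaluation. For `WITNESS-CHECKING`, first test condition 1. Condition 2 holds for some $\mathcal O$ exactly when a ground rule $\rho$ with head in $\mathcal W$ has $B^+(\rho)\subseteq P^{\rm obs}\setminus\mathcal W$ and $B^+(\rho)\cap B^-(\rho)=\emptyset$. In that case, take $\mathcal O=P^{\rm obs}\setminus(\mathcal W\cup B^+(\rho))$.

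2. For each candidate, the requirements on a solution form a propositional Horn formula of polynomial size. □

### 3.3 A Dichotomy for Unary Negation

**Theorem 2.** *Let $P^{\rm rls}$ be a fixed flat program with unary negation. If it is a single rule, or if it is plain, then* `OUTLIER-CHECKING` *is in P or NP-complete.*

*Proof.* For a ground head $h$, let $P_h$ contain the rules obtained by instantiating just the head variables so that the head becomes $h$. Up to renaming constants, there are finitely many such $h$.

Consider a rule $\gamma\in P_h$ that has a negated atom, and no atom that is both positive and negated. Replace its variables by distinct fresh constants. Let $B$ be the resulting positive body, let $A$ be the set of all stored unary facts on the fresh constants, and let $G$ be the set of positive body atoms of $\gamma$ that were already ground. Define the following problem.

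> $Q_\gamma$: given sets of stored facts $G\subseteq L\subseteq U$ that avoid the fresh constants, is there a set $S$ with $L\cup B\subseteq S\subseteq U\cup B\cup A$ that blocks $h$?

The proof uses a copying argument. Suppose that $S$ blocks $h$ and contains $B^+(\gamma\theta)$ for a ground substitution $\theta$. Add a fresh copy of the positive body of $\gamma$, and give the constant that replaces each variable $X$ the unary facts of $X\theta$. The new set still blocks $h$. Indeed, sending that constant to $X\theta$ preserves all facts, and it preserves the absence of facts with at most one argument. A ground rule firing in the new set would therefore map to one firing in $S$.

**Property $P_1$:** `OUTLIER-CHECKING` reduces to the problems $Q_\gamma$.

Every candidate is an instance of some such $\gamma$. Its solutions extend to solutions of $Q_\gamma$ by copying. Conversely, solutions of $Q_\gamma$ restrict to solutions for the candidate.

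**Property $P_2$:** Each $Q_\gamma$ reduces to `OUTLIER-CHECKING`.

Take a second fresh copy $\gamma'$ of $\gamma$, with sets $B'$ and $A'$, and put
$$P^{\rm obs}=\{h\}\cup U\cup B\cup A\cup B'\cup A'.$$
For each of the boundedly many sets $H\subseteq B^-(\gamma')\cap P^{\rm obs}$, ask whether $\mathcal O_H=((L\cup B)\setminus G)\cup H$ is an outlier.

If $S$ solves $Q_\gamma$, extend it by copying to $S'\supseteq B'$, and take $H=B^-(\gamma')\cap S'$. Then $\gamma'$ fires in $S'\setminus\mathcal O_H$, so $\mathcal O_H$ is an outlier.

Conversely, let $S$ be given by Lemma 1 for some $\mathcal O_H$. The head in that lemma must be $h$, so $S$ contains an instance of the positive body of a rule of $P_h$. Hence $G\subseteq S$, because either $P_h=\{\gamma\}$ or the program is plain and $G=\emptyset$. Discarding the constants of the second copy gives a solution of $Q_\gamma$.

**Property $P_3$:** Each $Q_\gamma$ is in P or NP-complete.

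Let $K$ consist of the constants of $P_h$ and the fresh constants. Instantiate subsets of the variables of each rule by members of $K$ in all possible ways, and let the remaining variables range outside $K$. Absorb the constants of $K$ into the predicate names, so that facts wholly over $K$ become letters. A predicate of positive arity that has absorbed a fresh constant is always empty, and the rules using it can be dropped.

Divide the inputs into finitely many classes according to which letters lie in $L$ and which lie in $U$. Fix a class and an admissible assignment to the letters. The existence of $S$ is then an MMSNP property. Predicates that are never negated are read from $L$. Each negated predicate $p$ is unary and is existentially quantified. It is bounded by two input predicates, marking the constants $a$ with $p(a)\in L$ and those with $p(a)\notin U$.

The disjunction over the assignments is again in MMSNP. A structure with conflicting marks falsifies it, and every other structure translates back into an input of the class. So each class is equivalent to an MMSNP problem, and the MMSNP dichotomy applies.

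The three properties imply the theorem. □

The hard case occurs, for instance, for the rule
$$w\leftarrow c(X_1,\dots,X_5),\ p(X_1),\ p(X_2),\ p(X_3),\ \mathtt{not}\ p(X_4),\ \mathtt{not}\ p(X_5).$$
Its problem $Q_\gamma$ is satisfiability of clauses $x_1\wedge x_2\wedge x_3\to x_4\vee x_5$ with some variables fixed.

## 4 Limiting the Number of Choices

Both constructions make a truth value travel along a path before it can enter a clause with three literals. The length of the path serves as the name of that value. Restricting the permitted lengths then restricts the number of choices that matter.

### 4.1 Wires

A *machine* $M$ is a deterministic counter machine that starts with all counters at zero and runs forever. Its state and the zero tests on its counters determine the next state and a change of $-1$, $0$ or $1$ for each counter. A zero counter is never decremented.

Some states are called *open*, and the initial state is not among them. A length $n$ is *permitted* if the state after $n$ steps is open. Let $a_M(N)$ be the number of permitted lengths up to $N$.

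A *wire* of length $n$ in a set of facts is a sequence $p_0,\dots,p_n$ for which $\mathit{first}(p_0)$, $\mathit{last}(p_n)$ and all $e(p_i,p_{i+1})$ hold. It is *simple* if its nodes are distinct.

A positive program $\Delta_M$ runs $M$ along wires. With $q_0$ the initial state, it contains

$$
\begin{array}{ll}
st_{q_0}(X)\leftarrow \mathit{first}(X). & \\
c_j(X,X)\leftarrow \mathit{first}(X). & \text{for each counter } j\\
\mathit{bad}(X)\leftarrow st_q(X),\mathit{last}(X). & \text{for each } q \text{ that is not open}\\
\mathit{lev}(X,Y)\leftarrow \mathit{last}(X),\mathit{last}(Y). & \\
\mathit{lev}(X,Y)\leftarrow e(X,X'),e(Y,Y'),\mathit{lev}(X',Y'). &
\end{array}
$$

For each transition from $q$ to $q'$, it also contains $st_{q'}(T')\leftarrow\beta$ and, for each $j$, the rule $c_j(T',I'_j)\leftarrow\beta$. The body $\beta$ consists of $st_q(T)$, $e(T,T')$ and the following atoms for every counter $j$:

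- $c_j(T,I_j)$;
- $\mathit{first}(I_j)$ if the transition expects zero, and $e(\_,I_j)$ otherwise;
- $e(I_j,I'_j)$ for an increment, or $e(I'_j,I_j)$ for a decrement. If the counter is unchanged, $I'_j$ is the variable $I_j$.

**Lemma 2.**

1. *Let $D$ be closed under $\Delta_M$ and contain no bad-fact. Then every wire in $D$ has permitted length, and lev holds between the starts of any two wires of equal length.*
2. *Let $D$ consist of disjoint simple wires of distinct permitted lengths, possibly with $e(1,1)$ and $\mathit{last}(1)$ for a further constant $1$. Then its closure under $\Delta_M$ has no bad-fact, and lev does not hold between the starts of different wires.*

*Proof.* Suppose that after $t\le n$ steps the machine has state $q$ and counter values $v_j$. Since $v_j\le t$, induction on $t$ derives $st_q(p_t)$ and $c_j(p_t,p_{v_j})$ on every wire of length $n$. The rules for $\mathit{lev}$ follow two wires backwards from their ends. This proves part 1.

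On disjoint simple wires the tests and updates are exact, and no computation starts at $1$. Hence no other $st$-facts or $c$-facts are derived. Also, $\mathit{lev}$ relates two wire nodes only if they are equally far from their ends. This proves part 2. □

### 4.2 From Machines to Intermediate Problems

**Definition 2.** A decision problem is *governed* by $M$ if both of the following hold.

- (Upper bound) It is decidable in time $2^{a_M(N)}N^{O(1)}$ on inputs of length $N$.
- (Lower bound) Given a 3CNF formula $\Phi$ with $k$ variables and a number $N$ in unary with $a_M(N)\ge 2k$, one can compute in polynomial time an instance that is positive exactly when $\Phi$ is satisfiable.

The next lemma is a form of delayed diagonalization [16, 18].

**Lemma 3.** *Assume P ≠ NP. Suppose that from every machine $M$ one can compute a program, in a class $\mathcal C$ of flat programs, whose* `OUTLIER-CHECKING` *problem is governed by $M$. Then:*

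1. *$\mathcal C$ contains infinitely many programs whose checking problems are NP-intermediate and pairwise incomparable under reductions;*
2. *it is undecidable whether the checking problem of a given member of $\mathcal C$ is in P, and likewise whether it is NP-complete.*

*Proof.* 1. Let $g(s)$ be the least $m\ge s$ with the following property. Every Turing machine of description length at most $s$ fails, on some 3CNF formula of length $n\le m$, to decide satisfiability correctly within $(n+2)^s$ steps. Since P ≠ NP, the function $g$ is total. It is computable and nondecreasing.

Build a counter machine that works in phases, the first of which is a single step. Let phase $\ell$ last $d_\ell$ steps and end at time $t_\ell$. Two counters take turns recording the length of the current phase. Phase $\ell+1$ reads $d_\ell$, computes $2^{g(4d_\ell)}$, counts it down, and clears its work counters. This is possible because counter machines compute all computable functions [17].

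Then $d_{\ell+1}\ge2d_\ell$, so $t_\ell\le2d_\ell$ and
$$t_{\ell+1}\ge2^{g(2t_\ell)}.$$
For $i\ge0$, let $M_i$ be this machine with the phase number modulo $2^{i+1}$ added to its state. It is open exactly during the phases numbered $2^i$ modulo $2^{i+1}$. Each $M_i$ has infinitely many open phases, and no phase is open for two of these machines. Let $Q_i$ be the checking problem obtained from $M_i$.

Suppose that $Q_i$ reduces to $Q_j$, with $i\ne j$. Choose a large $t=t_\ell$ such that phase $\ell+1$ is open for $M_i$. Consider the following algorithm on a formula of length $n$. It applies the lower bound for $Q_i$ with $N=t+2n$, runs the reduction, and answers the queries using the upper bound for $Q_j$. For large $t$, its description has length at most $2t$.

Let $n\le g(2t)$. For large $t$, the number $N$ and all query lengths are at most $t_{\ell+1}$, since they are polynomial in $g(2t)$. Hence $a_{M_i}(N)\ge2n$, and the answer is correct. Also, $a_{M_j}$ is at most $t$ at every query length. The running time is therefore at most
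$$2^t(t+n)^{O(1)}\le(n+2)^{2t}.$$
This contradicts the definition of $g(2t)$.

Thus the $Q_i$ are pairwise incomparable. As they all lie in NP, none is in P and none is NP-hard.

2. Given a counter program, let $M$ simulate it, being open from the first step until the simulation halts and never afterwards. If it halts, $a_M$ is bounded and the governed problem is in P. Otherwise $a_M(N)=N$ and the problem is NP-complete. □

## 5 Outlier Checking by a Single Rule

### 5.1 The Rule

Fix a machine $M$. The rule will simulate the positive program $\Delta^+$, which consists of $\Delta_M$ and

$$
\begin{array}{ll}
s_1: & \mathit{or}(X',X)\leftarrow \mathit{or}(X,X').\\
s_2: & e(Y,Z)\leftarrow \mathit{link}(\_,Y,Z).\\
s_3: & \mathit{first}(Y)\leftarrow \mathit{or}(X,\_),\mathit{link}(X,Y,\_).\\
s_4: & \mathit{last}(Y_i)\leftarrow \mathit{gate}(Y_1,Y_2,Y_3,\_).\qquad(i=1,2,3)\\
s_5: & \mathit{link}(1,Y,Z)\leftarrow e(\_,Y),e(Y,Z).\\
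s_6: & \mathit{link}(X',Z,Z')\leftarrow \mathit{or}(X,\_),\mathit{or}(X',\_),\mathit{link}(X,Y,\_),\\
& \qquad\qquad\mathit{link}(X',Y',\_),\mathit{lev}(Y,Y'),\mathit{link}(X,Z,Z').\\
s_7: & \mathit{gate}(1,1,1,C)\leftarrow \mathit{bad}(\_),\mathit{gate}(\_,\_,\_,C).
\end{array}
$$

The intended reading is as follows. A fact $\mathit{or}(x,x')$ requires $x$ or $x'$ to be *chosen*. A fact $\mathit{link}(x,y,z)$ makes $z$ *lit* when $x$ is chosen and $y$ is lit. A fact $\mathit{gate}(y_1,y_2,y_3,c)$ raises the *alarm* $c$ when its three inputs are lit.

Identify each atom of $\Delta^+$ with a 5-tuple, formed by a constant naming its predicate and then its arguments, padded with $1$. Let $K$ consist of $0$, $1$ and the predicate names.

Number the rules of $\Delta^+$ from $1$ to $s$ and rename their variables apart. By repeating atoms, give all bodies the same length $b$. Rule $i$ then has a head tuple $\tau_{i,0}$ and body tuples $\tau_{i,1},\dots,\tau_{i,b}$. Let $\bar u_i\in\{0,1\}^s$ be the $i$-th unit vector.

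The single rule uses three stored predicates: $r$ of arity 8, $\mathit{eq}$ of arity 3, and $\mathit{sel}$ of arity $s$. The following abbreviations are used.

- $[\bar F]$ is $r(\bar F,\_,\_,\_)$, for a 5-tuple $\bar F$.
- $\mathit{chosen}(X)$ is an $r$-atom with $X$ in position 6 and new variables elsewhere.
- $\mathit{lit}(Y)$ is an $r$-atom with $Y$ in position 7 and new variables elsewhere.
- $\mathit{reg}(X)$ is the conjunction of $\mathit{eq}(1,X,X)$ and all $\mathit{eq}(0,c,X)$ with $c\in K$. A constant satisfying it is *registered*.

The positive body has five parts, no two of which share a variable.

- $B_0$ consists of all $\mathit{sel}(\bar u_i)$, all $\mathit{reg}(c)$ with $c\in K$, $\mathit{chosen}(1)$ and $\mathit{lit}(1)$.
- $B_1$ consists of $\mathit{sel}(E_1,\dots,E_s)$, the atoms $[\bar F_1],\dots,[\bar F_b]$, and the atoms $\mathit{eq}(E_i,\tau_{i,j}[l],\bar F_j[l])$ for $1\le i\le s$, $0\le j\le b$ and $1\le l\le5$. Here $\bar F_0,\dots,\bar F_b$ are tuples of new variables.
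- $B_2$ consists of $[\mathit{or}(X_0,X_1)]$.
- $B_3$ consists of $[\mathit{link}(X,Y,Z)]$, $\mathit{chosen}(X)$ and $\mathit{lit}(Y)$.
- $B_4$ consists of $[\mathit{gate}(Y_1,Y_2,Y_3,C)]$, $\mathit{lit}(Y_1)$, $\mathit{lit}(Y_2)$ and $\mathit{lit}(Y_3)$.

In addition, each of $B_2,B_3,B_4$ contains $\mathit{reg}$ for every variable displayed in it. The rule is
$$
R_M:\quad w\leftarrow B_0,B_1,B_2,B_3,B_4,\ \mathtt{not}\ r(\bar F_0,X_0,Z,C),\ \mathtt{not}\ r(\bar F_0,X_1,Z,C).
$$

Whenever the five parts are matched, a set that blocks $w$ must contain one of the two negated facts. That fact records a consequence of $\Delta^+$, a choice, a lit node and an alarm all at once.

For a set of facts $S$, let $\Sigma(S)$, $V(S)$ and $Y(S)$ be the projections of its $r$-facts on positions 1–5, position 6 and position 7. Once the $\mathit{sel}$-facts and $\mathit{eq}$-facts are fixed, the values that $\bar F_0$ takes in matches of $B_1$ depend only on $\Sigma=\Sigma(S)$. Call the set of these values $\Gamma(\Sigma)$. The operator $\Gamma$ is monotone and computable in polynomial time.

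**Lemma 4.** *Suppose that $B_0$ holds. Then $\Gamma(\Sigma)$ contains the head of every ground rule of $\Delta^+$ over registered constants whose body is in $\Sigma$. If sel holds only for unit vectors, and $\mathit{eq}(1,x,y)$ only for $x=y$, then every member of $\Gamma(\Sigma)$ is the head of a ground rule of $\Delta^+$ whose body is in $\Sigma$.*

*Proof.* Given an instance of rule $i$, set $\bar E=\bar u_i$. Instantiate the variables of rule $i$ and the tuples $\bar F_j$ accordingly, and set the variables of the other rules to $1$. Registration supplies all the required $\mathit{eq}$-facts.

Under the additional assumptions, any match has $\bar E=\bar u_i$ for some $i$. The atoms with first argument $E_i$ then equate each $\bar F_j$ with the value of $\tau_{i,j}$. □

### 5.2 Computational Complexity

**Theorem 3.** *For every machine $M$,* `OUTLIER-CHECKING` *for the single flat rule $R_M$ is governed by $M$.*

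*Proof.* (Upper bound) Fix a candidate, with sets $L$ and $U$. The set $L$ contains a match of each of $B_0,\dots,B_4$. The predicates $\mathit{sel}$ and $\mathit{eq}$ are never negated, so take them as in $L$. This fixes $\Gamma$ and the registered constants, of which there are at most $N$.

Let $\Sigma^*$ be the least superset of $\Sigma(L)$ closed under $\Gamma$. Let $D$ be the set of atoms over registered constants whose tuples lie in $\Sigma^*$. By Lemma 4, $D$ is closed under $\Delta^+$. In this half of the proof, the predicates of $\Delta^+$ refer to $D$.

Put $V_0=V(L)$ and $Y_0=Y(L)$. Both contain $1$. Call a constant an *option* if it occurs in an $\mathit{or}$-fact. For a constant $x$, let $T(x)$ be the set of endpoints $y_n$, with $n\ge1$, of the sequences such that
$$y_0\in Y_0,\qquad \mathit{link}(x,y_0,y_1),\qquad e(y_i,y_{i+1})\ \text{ for }1\le i<n.\tag{1}$$
For $V\supseteq V_0$, let $T(V)=\bigcup_{x\in V}T(x)$. Let $C(V)$ be the set of alarms of the gates whose three inputs lie in $Y_0\cup T(V)$. The matches in $L$ show that $\Gamma(\Sigma^*)$, $T(V_0)$ and $C(V_0)$ are nonempty.

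**Property $P_1$:** The candidate has a solution if and only if some set $V$, consisting of $V_0$ and options, satisfies the following condition.

> (∗) For every $f\in\Gamma(\Sigma^*)$, every fact $\mathit{or}(x_0,x_1)$, every $z\in T(V)$ and every $c\in C(V)$, there is an $i$ with $x_i\in V$ and $r(f,x_i,z,c)\in U$.

(⇒) Let $S$ be a solution. A match of any one part of the body can be completed by the matches of the other parts in $L$. Since $S$ blocks $w$, it follows that $\Sigma(S)$ is closed under $\Gamma$, and so contains $\Sigma^*$. Likewise, every value of $Z$ in a match of $B_3$ lies in $Y(S)$.

Let $V$ consist of $V_0$ and the options in $V(S)$. In any sequence (1), rules $s_2$ and $s_5$ give $\mathit{link}(1,y_i,y_{i+1})$ for $1\le i<n$. By induction, every $z\in T(V)$ is a value of $Z$ in a match of $B_3$, and lies in $Y(S)$. Hence every $c\in C(V)$ is a value of the variable $C$ in a match of $B_4$. Now (∗) follows because $S\subseteq U$ blocks $w$.

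(⇐) Add to $L$ the facts supplied by (∗), obtaining $S$. Then
$$\Sigma(S)\subseteq\Sigma^*,\qquad V(S)\subseteq V,\qquad Y(S)\subseteq Y_0\cup T(V).$$
If $\mathit{link}(x,y,z)$ holds with $x\in V$ and $y\in Y_0\cup T(V)$, then $z\in T(V)$, by (1) and $s_2$. So every match of the positive body in $S$ is covered by (∗), and $S$ blocks $w$.

**Property $P_2$:** One can list at most $2^{a_M(N)}$ sets $J$ of options, in polynomial time per set, such that every $V$ consisting of $V_0$ and options satisfies $V\subseteq V_0\cup J$ and $C(V)=C(V_0\cup J)$ for some listed $J$.

If $D$ contains a $\mathit{bad}$-fact, then $s_7$ makes $C(V)$ independent of $V$. It suffices to list the set of all options.

Otherwise, call an option $x$ *live* if $T(x)$ contains a $\mathit{last}$-node. Take a shortest sequence (1) that ends in such a node, and call its length the *name* of $x$. The nodes $y_1,\dots,y_n$ are distinct, so $n\le N$. By $s_1$–$s_3$ the sequence is a wire, so its length is permitted by Lemma 2.

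If $x$ and $x'$ have the same name, then $\mathit{lev}$ holds in both directions between the starts of their wires. Rule $s_6$ then gives them the same $\mathit{link}$-facts, and hence $T(x)=T(x')$.

For each set $I$ of permitted lengths up to $N$, list the set $J_I$ of the options that are not live or have their name in $I$. Given $V$, let $I$ be the set of names of its live options. Then $V\subseteq V_0\cup J_I$, and the sets $T(V)$ and $T(V_0\cup J_I)$ contain the same $\mathit{last}$-nodes. All gate inputs are $\mathit{last}$-nodes by $s_4$, so the alarms agree.

It remains to describe the algorithm. For each listed $J$, look for a set $V$ between $V_0$ and $V_0\cup J$ that satisfies (∗) with $C(V)$ replaced by $C(V_0\cup J)$. This search is sound because $C$ is monotone, and complete by Property $P_2$.

Introduce a Boolean variable $v_x$ for "$x\in V$". The bounds on $V$ are unit clauses. Since (∗) ranges over at least one $f$, $z$ and $c$, it implies the clause $v_{x_0}\vee v_{x_1}$ for each fact $\mathit{or}(x_0,x_1)$. Include these clauses. The condition itself consists of the clauses
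$$\neg v_x\ \vee\ \bigvee\{v_{x_i}: r(f,x_i,z,c)\in U\},\qquad z\in T(x).$$
If both $r$-facts are in $U$, such a clause follows from $v_{x_0}\vee v_{x_1}$ and can be omitted. Otherwise it has at most two literals. Each $J$ therefore requires one 2SAT test of polynomial size, which proves the upper bound.

(Lower bound) Given $\Phi$ and $N$, run $M$ for $N$ steps and assign distinct permitted lengths $n_\lambda$ to the $2k$ literals $\lambda$. The constants are those of $K$, the literals, and nodes $p^\lambda_0,\dots,p^\lambda_{n_\lambda}$. Write $q^\lambda$ for $p^\lambda_{n_\lambda}$. Let $D$ be the closure under $\Delta^+$ of the following facts:

- the three *idle* facts $\mathit{or}(0,0)$, $\mathit{link}(1,1,1)$ and $\mathit{gate}(1,1,1,1)$;
- for each literal $\lambda$, the facts $\mathit{or}(\lambda,\neg\lambda)$, $\mathit{last}(q^\lambda)$, $\mathit{link}(\lambda,p_0^\lambda,p_1^\lambda)$, and $\mathit{link}(1,p_i^\lambda,p_{i+1}^\lambda)$ for $1\le i<n_\lambda$;
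- for each clause $\lambda_1\vee\lambda_2\vee\lambda_3$, the fact $\mathit{gate}(q^{\neg\lambda_1},q^{\neg\lambda_2},q^{\neg\lambda_3},0)$.

Rules $s_2$–$s_4$ produce exactly the situation of Lemma 2(2). Consequently $s_1$ and $s_5$–$s_7$ add nothing, and $D$ has no $\mathit{or}$-, $\mathit{link}$- or $\mathit{gate}$-facts beyond those listed.

The set $P^{\rm obs}$ consists of $w$, all $\mathit{sel}(\bar u_i)$, the facts of $\mathit{reg}(a)$ for every constant $a$, and the facts $r(f,x,z,1)$ for all $f\in D$ and all constants $x,z$. Let $Y_0$ consist of $1$ and the nodes $p_0^\lambda$. The set $\mathcal O$ consists of the facts of $\mathit{reg}(a)$ for $a\notin K$, and the facts $r(f,0,y,1)$ for $f\in D$ and $y\in Y_0$. Then $\Phi$ is satisfiable if and only if $\mathcal O$ is an outlier.

(⇒) Fix a satisfying assignment. Let $V$ consist of $0$, $1$ and the true literals. Let $Y$ consist of $Y_0$ and the nodes on the wires of true literals. Let $S\supseteq\mathcal O$ consist of all observed $\mathit{sel}$-facts and $\mathit{eq}$-facts, and of all $r(f,x,z,1)$ with $f\in D$, $x\in V$ and $z\in Y$.

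Consider a match of the positive body in $S$. By Lemma 4, $\bar F_0$ takes a value in $D$. One of $X_0,X_1$ takes a value in $V$, and $Z$ takes a value in $Y$. The alarm is $1$, since no clause is false. So one of the two negated facts is in $S$, and $S$ blocks $w$.

The set $S\setminus\mathcal O$ contains $r(f,1,1,1)$ for every $f\in D$, and it satisfies $B_0$. The idle facts match $B_2$, $B_3$ and $B_4$. The instance $\mathit{last}(1)\leftarrow\mathit{gate}(1,1,1,1)$ of $s_4$ matches $B_1$. Both negated atoms then become $r(\mathit{last}(1),0,1,1)$, which belongs to $\mathcal O$. Thus a ground rule fires in $S\setminus\mathcal O$, and Lemma 1 applies.

(⇐) Let $S$ be given by Lemma 1. Some ground rule fires in $S\setminus\mathcal O$, so $S$ satisfies $B_0$ and matches all the other parts. Since $\mathcal O\subseteq S$, all constants are registered, $\Sigma(S)=D$, and $Y_0\subseteq Y(S)$.

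As $S$ blocks $w$, each variable has a literal in $V(S)$. Make one such literal true for each variable. By induction along its wire, every true literal $\lambda$ has $q^\lambda\in Y(S)$. A false clause would then match $B_4$ with alarm $0$. No observed $r$-fact ends in $0$, so $S$ could not block $w$. Hence $\Phi$ is satisfied. □

Lemma 3 now gives the first limit. By Theorems 1 and 2, neither one negated atom nor unary negated atoms would have sufficed.

**Corollary 1.** *Assume P ≠ NP. There are infinitely many single flat rules, each with two negated atoms, whose* `OUTLIER-CHECKING` *problems are NP-intermediate and pairwise incomparable. For a given flat rule with two negated atoms, it is undecidable whether its checking problem is in P, and whether it is NP-complete.*

## 6 Outlier Checking with Unary Negation

The second construction has two modes, separated by a letter $\mathit{on}$. When $\mathit{on}$ is present, every node takes one of two values and the values must satisfy a formula. When it is absent, the facts that offered a choice of value are combined into *pointers*. If the pointers can be placed on a violation of $\Delta_M$, then the proposed set is an outlier for a reason that is easy to detect. An input cannot disable these pointers without also removing the choices.

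Rename the variables of the rules of $\Delta_M$ apart, and list them all as $Y_1,\dots,Y_m$. Introduce unary predicates $\mathit{node},f,t_1,\dots,t_m$, and a companion $\bar p$ for each predicate $p$ of $\Delta_M$. The following abbreviations are used.

- $\mathit{high}(X)$ is $\mathit{node}(X),t_1(X)$.
- $\mathit{low}(X)$ is $\mathit{node}(X),f(X)$.
- For $\gamma\in\Delta_M$, $\mathit{ptr}_\gamma$ is the conjunction of $t_i(Y_i),f(Y_i)$ over the variables $Y_i$ of $\gamma$.

A *pointer* is a pair of facts $t_i(x),f(x)$. The program $U_M$ consists of the rules below, for all $i$, $p$ and $\gamma$. In $r_{10}$, the atom $\alpha$ ranges over the head of $\gamma$ and the companions of its body atoms.

$$
\begin{array}{ll}
r_1: & w\leftarrow \mathit{on},\mathit{node}(X),\mathtt{not}\ t_i(X),\mathtt{not}\ f(X).\\
r_2: & w\leftarrow \mathit{on},t_i(X),f(X).\\
r_3: & w\leftarrow \mathit{on},\mathit{bad}(X).\\
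r_4: & w\leftarrow \mathit{on},p(\bar X),\bar p(\bar X).\\
r_5: & w\leftarrow \mathit{on},e(X,Y),\mathit{high}(X),\mathit{low}(Y).\\
r_6: & w\leftarrow \mathit{on},\mathit{first}(X),\mathit{first}(Y),\mathit{lev}(X,Y),\mathit{high}(X),\mathit{low}(Y).\\
r_7: & w\leftarrow \mathit{on},\mathit{first}(X),\mathit{first}(Y),\mathit{or}(X,Y),\mathit{low}(X),\mathit{low}(Y).\\
r_8: & w\leftarrow \mathit{on},\mathit{gate}(X,Y,Z),\mathit{last}(X),\mathit{last}(Y),\mathit{last}(Z),\\
& \qquad\ \mathit{high}(X),\mathit{high}(Y),\mathit{high}(Z).\\
r_9: & w\leftarrow \mathit{ptr}_\gamma,\mathit{node}(X),\mathtt{not}\ t_i(X),\mathtt{not}\ f(X).\\
r_{10}: & w\leftarrow \mathit{ptr}_\gamma,\alpha.
\end{array}
$$

**Theorem 4.** *For every machine $M$,* `OUTLIER-CHECKING` *for $U_M$ is governed by $M$.*

*Proof.* Only instances of $r_1$ and $r_9$ can be candidates.

(Upper bound) For a given candidate, call $x$ a *node* if $\mathit{node}(x)\in L$. Solutions may be assumed to differ from $L$ only in $t_i$-facts and $f$-facts on nodes.

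First consider a candidate of type $r_9$. Its set $L$ contains a match of some $\mathit{ptr}_\gamma$. If $\mathit{on}\in L$, then $r_2$ excludes any solution. Otherwise only $r_9$ and $r_{10}$ matter, and $r_9$ requires each node to have $f$ or all the $t_i$.

Extend $L$ as follows. For each node $x$ with $f(x)\notin L$, add all the $t_i(x)$ if they are all in $U$. If they are not, add $f(x)$, and reject the candidate if that fact is not in $U$. Every pointer in the resulting set belongs to every solution. Therefore this set is a solution if any set is. These candidates are thus decided in polynomial time, and the algorithm accepts if one of them succeeds.

Assume now that none succeeds, and consider a candidate $\rho$ of type $r_1$. Then $\mathit{on}\in L\setminus\mathcal O$. By $r_1$ and $r_2$, a solution has no pointers, and it gives each node exactly one of the patterns $\{t_1,\dots,t_m\}$ and $\{f\}$.

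Call a node *free* if both patterns are compatible with $L$ and $U$. This means that all its $m+1$ facts lie in $U\setminus L$. Let $D$ be the set of facts of $L$, over the predicates of $\Delta_M$, all of whose arguments are free.

**Property $P_1$:** If $\rho$ has a solution $S$, then $D$ is closed under $\Delta_M$.

Suppose that a ground instance $\gamma\theta$ has its body in $D$ and its head outside $D$. The head has free arguments, so it is also outside $L$. Remove $\mathit{on}$ from $S$. On each node $x$ in the range of $\theta$, replace the pattern by $f$ together with those $t_i$ for which $Y_i$ occurs in $\gamma$ and $Y_i\theta=x$. Call the result $S'$. These nodes are free, so $L\setminus\{\mathit{on}\}\subseteq S'\subseteq U$.

Rules $r_1$–$r_8$ cannot fire in $S'$, since $\mathit{on}$ is absent. Rule $r_9$ cannot fire, since every node has $f$ or all the $t_i$. The only match of any $\mathit{ptr}$-conjunction is $\mathit{ptr}_\gamma\theta$. The head of $\gamma\theta$ is absent, and the companions of its body atoms are absent because $r_4$ does not fire in $S$. So $r_{10}$ cannot fire either, and $S'$ blocks $w$.

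Now replace $\mathit{on}$ in $\rho$ by $\mathit{ptr}_\gamma\theta$. The new facts lie outside $L$, hence outside $\mathcal O$. The resulting instance of $r_9$ therefore fires in $S'\setminus\mathcal O$. It is a candidate with solution $S'$, contrary to the assumption. This proves the property.

Reject $\rho$ if $D$ is not closed, if one of $r_2$–$r_4$ fires in $L$, or if some node has no compatible pattern. Otherwise, read *high* as true and substitute the forced values of the nodes that are not free. Rules $r_5$–$r_8$ become a CNF formula on the free nodes, whose satisfying assignments give the solutions. Each of its clauses is one of the following:

- a positive unit clause;
- a clause without positive literals;
- an implication $x\to y$ with $e(x,y)\in D$;
- a clause with at most two literals, all on $\mathit{first}$-nodes.

Clauses with three literals mention only $\mathit{last}$-nodes.

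Take a satisfying assignment. Keep true only the nodes that are reachable along $e$ in $D$, in zero or more steps, from a true $\mathit{first}$-node or from the node of a positive unit clause. No false node becomes true and no $\mathit{first}$-node changes, so all clauses remain satisfied. The values of the $\mathit{last}$-nodes are now determined by those of the starts of wires in $D$.

Name each such start by the length of a shortest wire from it. By Lemma 2, the name is a permitted length up to $N$. By the same lemma and $r_6$, starts with equal names have equal values. Hence it suffices to try $2^{a_M(N)}$ assignments to the $\mathit{last}$-nodes, one for each set of names. Each leaves a 2SAT instance.

(Lower bound) Give each literal $\lambda$ of $\Phi$ a simple wire from $p_0^\lambda$ to $q^\lambda$. The wires are disjoint and have distinct permitted lengths up to $N$. Let $D$ be their closure under $\Delta_M$. The set $\mathcal O$ consists of:

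- $D$, and all $\bar p(\bar x)$ such that $\bar x$ is a tuple of wire nodes with $p(\bar x)\notin D$;
- $\mathit{node}(x)$ for every wire node $x$, and $f(0)$ for a further constant $0$;
- $\mathit{or}(p_0^\lambda,p_0^{\neg\lambda})$ for each literal $\lambda$;
- $\mathit{gate}(q^{\neg\lambda_1},q^{\neg\lambda_2},q^{\neg\lambda_3})$ for each clause $\lambda_1\vee\lambda_2\vee\lambda_3$.

The set $P^{\rm obs}$ consists of $\mathcal O$, $w$, $\mathit{on}$, $\mathit{node}(0)$, and all $t_i$-facts and $f$-facts on wire nodes. Again, $\Phi$ is satisfiable if and only if $\mathcal O$ is an outlier.

(⇒) Add $\mathit{on}$ and $\mathit{node}(0)$ to $\mathcal O$. Give all the $t_i$ to the nodes on the wires of true literals, and give $f$ to the other wire nodes. By Lemma 2(2), the resulting set $S$ blocks $w$. Rule $r_1$ fires in $S\setminus\mathcal O$ with $X=0$.

(⇐) Let $S$ be a solution for some candidate. A match of $\mathit{ptr}_\gamma$ can use only wire nodes. Since $D$ is closed, the corresponding head, or the companion of a corresponding body atom, is in $\mathcal O$, and so $r_{10}$ would fire. Hence there is no such match. The candidate is therefore of type $r_1$, and $\mathit{on}\in S$.

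By $r_1$ and $r_7$, each variable has a literal whose start is high. Make one such literal true for each variable. By $r_1$ and $r_5$, the end of its wire is high. By $r_8$, no clause is false. □

**Corollary 2.** *Assume P ≠ NP. Consider the flat programs with unary negation, at most two negated atoms per rule and arity at most three, that are plain except for one letter in their bodies. Infinitely many of them have NP-intermediate and pairwise incomparable* `OUTLIER-CHECKING` *problems. For a given such program, it is undecidable whether its checking problem is in P, and whether it is NP-complete.*

Properties $P_1$ and $P_3$ in the proof of Theorem 2 still hold for these programs. For each intermediate example, therefore, one of the underlying sandwich problems $Q_\gamma$ is NP-complete. Outlier checking escapes that hardness because condition 2 of Definition 1 can be met through a different rule.

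## 7 Related Work

### 7.1 Outlier detection using logic

The closest work is [5], from which the definition and the decision problems are taken. For propositional default theories, [2, 3, 4] locate the boundary of tractability across syntactic fragments, with the theory as part of the input. To the best of the author's knowledge, a classification of individual programs has not been studied before.

Comer and Tannen [11] study a neighbouring task, that of updating a database so that a missing answer is derived. They obtain polynomial data complexity for semipositive Datalog. Their task resembles condition 2 of Definition 1, but it does not involve choosing a witness.

### 7.2 Dichotomies and their failure

Theorem 2 rests on the MMSNP dichotomy. Feder and Vardi [12] also showed that relaxing any one of the syntactic restrictions of MMSNP yields all complexities in NP. In their setting, the input has no access to the quantified relations.

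Bodirsky and Grohe [6] obtained non-dichotomy results for infinite-domain constraint satisfaction. Bodirsky and Guzmán-Pro [7] found a coNP-intermediate graph sandwich problem, for a class whose recognition problem is already intermediate. In [8] they study a logic that covers finitely defined sandwich problems, and conjecture that it contains NP-intermediate problems. The present constructions work under much tighter restrictions. Section 5 has a single forbidden pattern with two negative literals, and in Section 6 the sandwich problems themselves obey a dichotomy.

Three techniques are borrowed. Lemma 3 adapts the diagonalization of Ladner [16] and Schöning [18]. Running a machine along a successor relation is a standard use of Datalog. Merging several rules into one by means of selector facts follows the work on single-rule Datalog programs [1, 14]. The additional task in Section 5 is to prove an upper bound that remains valid when the selector facts, like all other facts, are arbitrary.

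## 8 Conclusion

The classification of [5] can be refined to individual flat programs in three cases: one negated atom per rule, a single rule with unary negation, and plain programs with unary negation. Unless P = NP, it cannot be extended to single rules with two negated atoms, nor to unary negation with one letter in the bodies. Under the same assumption, no algorithm recognizes the tractable programs of either class.

Two questions remain. The negated atoms of $R_M$ have arity eight, and the least arity that allows an intermediate single rule is not determined here. It would also be useful to have an explicit syntactic description of the polynomial cases of Theorem 2.
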